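# Dimension-free convergence exponents of variable metric SQP algorithms for convex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global theory of the nonmonotone minimax SQP algorithm of Hu, Chen, Chen and Li requires of its matrices only that $aI\preceq H_k\preceq bI$. We study the rate $O(k^{-\theta})$ that this condition guarantees on convex problems with $L$-Lipschitz gradients. The matrices are otherwise arbitrary, and the constants may depend on the initial distance and gap, but not on the dimension or the level sets. For SQP with the full quadratic program, the best exponent on affine problems, without a correction, is $2\sqrt{ab}/(a+b)$. With a monotone Armijo search with constant $\alpha$, corrections of second-order size and $L>2\sqrt{ab}$, it is
$$\frac{2\alpha\sqrt{ab}}{2\alpha\sqrt{ab}+(\sqrt b-\sqrt a)^2}.$$
With the three-term nonmonotone search and the correction of Hu et al., the exponent is $O(L^{-1/2})$ as $L\to\infty$, for all $a<b$ and $\alpha<1/2$. This order is exact for problems with a single function.

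*Keywords:* Minimax problems; SQP algorithm; Variable metric; Nonmonotone line search; Lower bounds

## 1. Introduction

This paper concerns the problem
$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{1\le j\le m}f_j(x),\tag{1.1}$$
with continuously differentiable $f_j$. Han [2] treated (1.1) by sequential quadratic programming (SQP) with a variable metric $H_k$. Zhou and Tits [3] added the nonmonotone search of [4]. Hu, Chen, Chen and Li [1] combined a three-term nonmonotone search with a correction computed from a linear system. Their global convergence theorem assumes compact level sets, and uses only one property of the matrices:
$$aI\preceq H_k\preceq bI.\tag{1.2}$$

For convex $f_j$, the natural improvement of that theorem is the estimate $F(x^k)-F^*=O(1/k)$. For related methods it is known in two situations. In the first, the constant involves the size of a level set; see Lee and Wright [5] and, for a nonmonotone search, Hager, Phan and Zhang [6]. In the second, the changes of the metric satisfy a summability condition, so that the iterates are quasi-Fejér monotone [7,8] and the initial distance to a solution controls the rate.

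Condition (1.2) is also equivalent to allowing a relative error in the gradient (see Lemma 2.3). Worst-case analyses of that model include [9], for strongly convex functions, and [10], for the gradient norm on convex functions. To our knowledge, the rate of the objective values under (1.2) alone, in terms of the initial distance, has not been determined even for $m=1$.

We show that this rate is a power of $k$ worse than $1/k$, and that the line search changes the power. Let $a<b$ and put
$$h=\sqrt{ab},\qquad \omega=\frac{a+b}{2h}-1=\frac{(\sqrt b-\sqrt a)^2}{2\sqrt{ab}}.\tag{1.3}$$
The best dimension-free exponent $\theta$ in $F(x^k)-F^*=O(k^{-\theta})$ behaves as follows.

1. For affine $f_j$ and no correction, it equals $1/(1+\omega)$.
2. For the monotone search and $L>2h$, it equals $\alpha/(\alpha+\omega)$, independently of $L$.
3. For the search and correction of [1], it is $O(L^{-1/2})$ as $L\to\infty$, however close $b/a$ is to one. For $m=1$ this order is exact.

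In the examples, the distance from $x^k$ to the solution set grows like $k^{(1-\theta)/2}$. The matrices in these examples satisfy (1.2) but are not produced by the damped BFGS update named in [1], and the dimension grows with the number of iterations. For $m>1$, our convergence estimates assume the full quadratic program and corrections of second-order size.

Section 2 describes the algorithms. Section 3 proves the convergence estimates, and Section 4 the lower bounds. Section 5 tabulates the exponents, and Section 6 contains concluding remarks.

## 2. Algorithm

**Algorithm S.** Parameters: $\alpha,\beta\in(0,1)$ and an integer $M\ge0$.

*Step 0.* Choose $x^0$. Put $x^{-l}=x^0$ for $l\ge1$, and $k=0$.

*Step 1.* Choose a symmetric positive definite $H_k$, and let $(z_k,d^k)$ solve
$$\min\ z+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)+\nabla f_j(x^k)^Td-F(x^k)\le z,\quad 1\le j\le m.\tag{2.1}$$

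*Step 2.* Choose a correction $\tilde d^k$, possibly zero.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$F(x^k+td^k+t^2\tilde d^k)\le\max_{0\le l\le M}F(x^{k-l})-\alpha t(d^k)^TH_kd^k.\tag{2.2}$$

*Step 4.* Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$, increase $k$ by one, and return to Step 1.

The following assumptions are in force throughout.

**(A1)** Each $f_j$ is convex with an $L$-Lipschitz gradient. The function $F$ attains its minimum $F^*$ at a point $x^*$, and $\|x^0-x^*\|\le1$, $F(x^0)-F^*\le1$.

**(A2)** Condition (1.2) holds for all $k$, where $0<a\le b$.

**(A3)** For a constant $c\ge0$ and all $j,k$,
$$\|\tilde d^k\|\le\min\{\|d^k\|,\,c\|d^k\|^2\},\qquad \nabla f_j(x^k)^T\tilde d^k\le c\|d^k\|^2.$$

The letter $C$ denotes positive constants depending only on $a,b,\alpha,\beta,M,L,c$. For fixed values of these parameters, the **exponent** of a family of runs is the supremum of all $\theta$ for which $(k+1)^\theta(F(x^k)-F^*)$ is bounded uniformly over $k$ and over the family. The dimension $n$ is unrestricted.

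Assumption (A2) is hypothesis (H3) of [1]. By **Algorithm B** we mean Algorithm B of [1] with an arbitrary choice of matrices satisfying (A2). It has $M=2$, $\alpha<1/2$ and a further parameter $\tau\in(2,3)$. Its monotone version has $M=0$. We need its explicit form only for $m=1$.

**Lemma 2.1.** *For $m=1$, Algorithm B is Algorithm S with $\tilde d^k=\gamma_kd^k$ if $\gamma_k<1$, and $\tilde d^k=0$ otherwise, where*
$$\gamma_k=\frac{\|d^k\|^\tau+F(x^k+d^k)-F(x^k)-\nabla F(x^k)^Td^k}{1-\nabla F(x^k)^Td^k}.\tag{2.3}$$
*Moreover, $0\le\gamma_k\le\|d^k\|^\tau+\frac L2\|d^k\|^2$, and (A3) holds with $c=1+L$.*

**Proof.** The working set of [1] is $\{1\}$, so $H_kd^k=-\nabla F(x^k)$ and $z_k=\nabla F(x^k)^Td^k\le0$. System (2.8) of [1] becomes
$$H_k\tilde d+\gamma\nabla F(x^k)=0,\qquad \tilde z=\gamma,$$
$$\nabla F(x^k)^T\tilde d-\tilde z=-\|d^k\|^\tau-\big(F(x^k+d^k)-F(x^k)-z_k\big).$$
Its solution is $\tilde d=\gamma_kd^k$, which is discarded in [1] when $\|\tilde d\|\ge\|d^k\|$. The bounds on $\gamma_k$ follow from (A1). To obtain (A3), note that $\nabla F(x^k)^T\tilde d^k\le0$, and treat $\|d^k\|\ge1$ and $\|d^k\|<1$ separately. □

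Let $\lambda^k$ be a multiplier vector of (2.1). It lies in the unit simplex. Define
$$v_k=\sum_j\lambda_j^k\nabla f_j(x^k),\quad \varepsilon_k=F(x^k)-\sum_j\lambda_j^kf_j(x^k)\ge0,\quad q_k=(d^k)^TH_kd^k,\quad u_k=t_kq_k.$$
The KKT conditions give $v_k=-H_kd^k$ and $z_k=-\varepsilon_k-q_k$. We also write
$$e_k=x^k-x^*,\qquad r_k=\|e_k\|,\qquad s_k=x^{k+1}-x^k,\qquad \Delta_k=F(x^k)-F^*,$$
$$R_k=\max_{0\le l\le M}\Delta_{k-l},\qquad W_k=R_k-R_{k+M+1},$$
$$\Lambda=\frac{c+2L}{a},\qquad K=1+\frac\Lambda\alpha,\qquad \underline t=\frac{\beta(1-\alpha)}{1+\Lambda}.$$
By (2.2), the sequence $R_k$ is nonincreasing, and $R_0\le1$. Choose $j(k)\in\{k+1,\dots,k+M+1\}$ with $\Delta_{j(k)}=R_{k+M+1}$.

**Lemma 2.2.** *For every $k$ we have $t_k\ge\underline t$ and*
$$\alpha u_i\le R_k-\Delta_{i+1}\quad(i\ge k),\qquad R_k-\Delta_i\le K^{j(k)-i}W_k\quad(k\le i\le j(k)),\tag{2.4}$$
$$u_k\le\frac{K^M}{\alpha}W_k,\qquad \|s_k\|^2\le\frac{4u_k}{a},\qquad \|v_k\|^2\le\frac{bu_k}{\underline t},\tag{2.5}$$
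$$v_k^Te_k\ge\Delta_k-\varepsilon_k\ge R_k-CW_k.\tag{2.6}$$

**Proof.** For $0\le t\le1$, the constraints of (2.1) give $f_j(x^k)+t\nabla f_j(x^k)^Td^k\le F(x^k)+tz_k$. Since $\|td^k+t^2\tilde d^k\|\le2t\|d^k\|$, assumptions (A1)–(A3) yield
$$F(x^k+td^k+t^2\tilde d^k)\le F(x^k)-t(\varepsilon_k+q_k)+\Lambda t^2q_k.\tag{2.7}$$
Thus (2.2) holds whenever $\Lambda t\le1-\alpha$, and so $t_k\ge\underline t$.

The first inequality in (2.4) follows from (2.2) and $R_i\le R_k$. Together with (2.7) it gives, for $i\ge k$,
$$R_k-\Delta_i+t_i\varepsilon_i\le R_k-\Delta_{i+1}+\Lambda u_i\le K(R_k-\Delta_{i+1}).$$
Backward induction from $R_k-\Delta_{j(k)}=W_k$ proves the second inequality in (2.4). It also proves the first inequality in (2.5) and the bound
$$R_k-\Delta_k+\varepsilon_k\le K^{M+1}W_k/\underline t.$$
The rest of (2.5) follows from (A2) and (A3). Finally, convexity gives $F^*\ge\sum_j\lambda_j^kf_j(x^*)\ge F(x^k)-\varepsilon_k-v_k^Te_k$, which proves (2.6). □

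The next lemma is an elementary form of the Kantorovich inequality together with its converse. It holds in any real Hilbert space.

**Lemma 2.3.** *Let $d\ne0$. There is a self-adjoint $H$ with $aI\preceq H\preceq bI$ and $Hd=-v$ if and only if*
$$\|v+hd\|^2\le-2h\omega\,v^Td.\tag{2.8}$$

**Proof.** Put $y=-v-\frac{a+b}2d$. On expansion, (2.8) is equivalent to $\|y\|\le\frac{b-a}2\|d\|$. This is necessary because $\|H-\frac{a+b}2I\|\le\frac{b-a}2$. Conversely, take $H=\frac{a+b}2I+(\|y\|/\|d\|)J$, where $J$ is the identity or a reflection, chosen so that $\|y\|Jd=\|d\|y$. □

Applying (2.8) to $v_k$ and $d^k$, we obtain
$$h\,e_k^Td^k=e_k^T(v_k+hd^k)-v_k^Te_k\le r_k\sqrt{2h\omega q_k}-v_k^Te_k.\tag{2.9}$$

## 3. Global rate of convergence

The distance $r_k$ may increase. We bound its relative growth by the relative decrease of $R_k$. Put $\rho_k=1+r_k^2$. Only indices with $R_k>0$ need to be considered, since the iterates are constant and optimal once $R_k=0$.

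**Lemma 3.1.** *Suppose that, for some $p\ge0$ depending only on the parameters,*
$$\rho_{k+1}\le\rho_k\exp\Big(p\frac{W_k}{R_k}+C\frac{W_k}{\sqrt{R_k}}\Big)\tag{3.1}$$
*for all $k$. Put $\theta=1/(1+(M+1)p)$. Then*
$$F(x^k)-F^*\le C(k+1)^{-\theta}\quad\text{and, if }\theta<1,\quad\sum_{i<k}\|s_i\|\le Ck^{(1-\theta)/2}.\tag{3.2}$$

**Proof.** Write $\bar p=(M+1)p$. First,
$$\sum_i\frac{W_i}{\sqrt{R_i}}\le2\sum_i\big(\sqrt{R_i}-\sqrt{R_{i+M+1}}\big)\le2(M+1).$$
Use $W_i/R_i\le\ln(R_i/R_{i+M+1})$ for $i\le k-M-1$, and $W_i/R_i\le1$ for the other $i<k$. This gives
$$\sum_{i<k}W_i/R_i\le M+(M+1)\ln(1/R_k).$$
Hence $\rho_k\le CR_k^{-\bar p}$.

By (2.5), (2.6) and $W_k\le1$,
$$R_k\le r_k\|v_k\|+CW_k\le C\sqrt{\rho_kW_k}.\tag{3.3}$$
Therefore $W_k\ge R_k^{2+\bar p}/C$. As long as $R_{k+M+1}>0$, it follows that
$$R_{k+M+1}^{-1-\bar p}-R_k^{-1-\bar p}\ge W_kR_k^{-2-\bar p}\ge1/C.$$
Summation gives $R_k\le C(k+1)^{-\theta}$.

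By (2.5), $\sum_{i\ge N}\|s_i\|^2\le C\sum_{i\ge N}W_i\le CR_N$. The Cauchy–Schwarz inequality then gives $\sum_{i=N}^{2N-1}\|s_i\|\le CN^{(1-\theta)/2}$. Summing over $N=1,2,4,\dots$ and using $\|s_0\|\le C$ completes the proof. □

**Theorem 3.1.** *Under (A1)–(A3), every run of Algorithm S satisfies (3.2) with*
$$\theta=\frac{\alpha}{\alpha+(M+1)K^M\omega}.$$
*In particular, $\theta=\alpha/(\alpha+\omega)$ if $M=0$, and $\theta=1$ for every $M$ if $a=b$.*

**Proof.** The arithmetic–geometric mean inequality gives $r_k\sqrt{2h\omega q_k}-R_k\le h\omega r_k^2q_k/(2R_k)$. By (2.6) and (2.9),
$$2t_ke_k^Td^k\le\omega r_k^2u_k/R_k+CW_k.$$
With $p=K^M\omega/\alpha$, (2.5) now yields
$$1+\|e_k+t_kd^k\|^2\le\rho_k(1+pW_k/R_k+CW_k).$$
The function $\sqrt{1+\|\cdot\|^2}$ is 1-Lipschitz and at least one, and $t_k^2\|\tilde d^k\|\le cu_k/a\le CW_k$. Thus adding the correction multiplies the left side by at most $(1+CW_k)^2$. Since $R_k\le1$, we obtain (3.1). □

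For $M=2$ and $c=1+L$, this exponent is of order $L^{-2}$ for large $L$. For a single function it can be improved.

**Theorem 3.2.** *Let $m=1$, $M=2$ and $L\ge1$. Under (A1) and (A2), Algorithm B satisfies (3.2) with $\theta=1/(1+C_0\sqrt L)$, where $C_0$ depends only on $a,b,\alpha,\beta$.*

**Proof.** In this proof $C_0$ denotes constants depending only on $a,b,\alpha,\beta$. By Lemma 2.1, $1/\underline t\le C_0L$, and $s_k=\hat t_kd^k$ with $t_k\le\hat t_k\le2t_k$. Also $v_k=\nabla F(x^k)$ and $\varepsilon_k=0$.

Fix $k$, and write $R=R_k$, $W=W_k$, $i=j(k)-1$ and $\ell=\|s_i\|$. By (2.4), $\alpha u_i\le W$. Hence
$$\|v_i\|\ell\le2(b/a)u_i\le C_0W,\qquad \|v_i\|^2\le C_0LW.\tag{3.4}$$
Since $v_i^Ts_i\le0$, smoothness gives $R-\Delta_i\le D:=W+L\ell^2$. We claim that
$$u_k\le C_0(\sqrt L\,W+L\ell^2).\tag{3.5}$$
This is clear if $i=k$. If $i=k+1$, then $\alpha u_k\le R-\Delta_i\le D$. If $i=k+2$, then $\alpha u_{k+1}\le D$, so $\|s_{k+1}\|\le C_0\sqrt D$. Convexity at $x^i$ and (3.4) then give
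$$\alpha u_k\le R-\Delta_{k+1}\le D+\|v_i\|\|s_{k+1}\|\le D+C_0\|v_i\|(\sqrt W+\sqrt L\,\ell)\le D+C_0\sqrt L\,W.$$
This proves (3.5).

By (2.4) and (2.5), $\|s_l\|\le C\sqrt R$ for all $l\ge k$. If $K^3W>R/2$, then $\|s_k\|\le CW/\sqrt R$. In this case $\rho_{k+1}\le\rho_k(1+\|s_k\|)^2$ implies (3.1) for every $p\ge0$.

Suppose instead that $K^3W\le R/2$. By (2.4), both $\Delta_k$ and $\Delta_i$ are at least $R/2$. Thus $\|v_i\|r_i\ge R/2$, and (3.4) gives $\ell\le C_0r_iW/R$. From (2.9) and (3.5),
$$\begin{aligned}h\,t_ke_k^Td^k&\le r_k\sqrt{2h\omega t_ku_k}-t_kR/2\\&\le C_0r_k(t_k\sqrt L\,W)^{1/2}-t_kR/2+C_0\sqrt L\,r_k\ell\\&\le C_0\sqrt L\,(r_k^2+r_kr_i)W/R.\end{aligned}$$
Now use $r_i\le r_k+C\sqrt R$, $\|s_k\|^2\le CW$ and $\rho_{k+1}=\rho_k+2\hat t_ke_k^Td^k+\|s_k\|^2$. We obtain (3.1) with $p=C_0\sqrt L$, and Lemma 3.1 applies. □

## 4. Lower bounds

In this section $a<b$. Call a family of runs **$\theta$-slow** if there is $c_1>0$ with the following property. For every $N$, the family contains a run on a problem with compact level sets and $n\le2N+2$ such that
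$$F(x^k)-F^*\ge c_1(k+1)^{-\theta},\qquad \operatorname{dist}(x^k,\operatorname{argmin}F)\ge c_1(k+1)^{(1-\theta)/2}\tag{4.1}$$
for $0\le k\le N$. The exponent of a $\theta$-slow family is at most $\theta$.

All our examples are built from one expanding spiral.

**Lemma 4.1.** *Let $0<\theta<1$ and $w(\sigma)=\sigma^{-(1+\theta)/2}$. There are smooth curves $y,g:[1,\infty)\to L^2(R)$ such that*
$$\|y'\|=\|g\|=w,\qquad\langle g,y'\rangle=-\theta w^2,\qquad\|y''\|+\|g'\|=O(w/\sigma),\tag{4.2}$$
$$\langle g(\sigma),y(\bar\sigma)\rangle\le\langle g(\bar\sigma),y(\bar\sigma)\rangle=\bar\sigma^{-\theta}\qquad(\sigma,\bar\sigma\ge1).\tag{4.3}$$

**Proof.** Put $\mu=(1-\theta)/2$ and $\nu=\mu(1-\mu)$. Let $U(s)\in L^2(R)$ be the function $\zeta\mapsto(2\nu/\pi)^{1/4}e^{-\nu(\zeta-s)^2}$. Then
$$\langle U(s),U(\bar s)\rangle=e^{-\nu(s-\bar s)^2/2}.$$
In particular, $\|U\|=1$, $\langle U,U'\rangle=0$, $\|U'\|^2=\nu$, and $\|U''\|$ is constant. Define
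$$y(\sigma)=\mu^{-1/2}\sigma^\mu U(\ln\sigma),\qquad g(\sigma)=\mu^{-1/2}\sigma^{\mu-1}(\mu U-U')(\ln\sigma).$$
Then $y'(\sigma)=\mu^{-1/2}\sigma^{\mu-1}(\mu U+U')(\ln\sigma)$. The identities $\mu^2+\nu=\mu$ and $\mu^2-\nu=-\mu\theta$ give (4.2). For $\bar\sigma=\sigma e^s$,
$$\langle g(\sigma),y(\bar\sigma)\rangle=\sigma^{-\theta}e^{\mu s-\nu s^2/2}\big(1-(1-\mu)s\big)\le\sigma^{-\theta}e^{\mu s-(1-\mu)s}=\bar\sigma^{-\theta},$$
with equality at $s=0$. □

Let $S$ be the closed convex hull of $g([1,\infty))$. It is bounded and contains $0$. We take the Moreau envelope of its support function, a familiar device in worst-case constructions (compare [11]):
$$\varphi(Y)=\max_{v\in S}\{\langle v,Y\rangle-\tfrac12\|v\|^2\}.$$
This function is convex and nonnegative, and $\varphi(0)=0$. Its gradient is the projection onto $S$, which is 1-Lipschitz.

For $\sigma_0\ge1$ put $\sigma_j=\sigma_0+j$, $w_j=w(\sigma_j)$, $g_j=g(\sigma_j)$ and $Y_j=y(\sigma_j)+g_j$. By (4.3), $y(\sigma_j)$ is an outer normal to $S$ at $g_j$. Hence
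$$\nabla\varphi(Y_j)=g_j,\qquad\varphi(Y_j)=\sigma_j^{-\theta}+\tfrac12w_j^2,\qquad\operatorname{dist}(Y_j,\varphi^{-1}(0))\ge\frac{\varphi(Y_j)}{\|g_j\|}\ge\sigma_j^{(1-\theta)/2}.\tag{4.4}$$
Below, $o(\cdot)$ refers to $\sigma_0\to\infty$, uniformly in $j$. By (4.2) and (4.4),
$$\begin{gathered}w_{j+1}=(1+o(1))w_j,\qquad Y_{j+1}-Y_j=y'(\sigma_j)+o(w_j),\\ \varphi(Y_j)-\varphi(Y_{j+1})=(\theta+o(1))w_j^2.\end{gathered}\tag{4.5}$$

The next lemma turns a prescribed sequence into an exact run, including the correction and the rejected trial steps.

**Lemma 4.2.** *Let $f$ be convex on a Hilbert space, with $\min f=f(0)=0$ and with a gradient whose Lipschitz constant is less than $L/h$. Given points $X_k$ and numbers $t_k\in\{1,\beta,\beta^2,\dots\}$, put $X_{-l}=X_0$ and*
$$G_k=\nabla f(X_k),\quad P_k=\frac{X_{k+1}-X_k}{t_k},\quad Q_k=-\langle G_k,P_k\rangle,\quad V_k=\max_{0\le l\le M}f(X_{k-l}).$$
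*Suppose that $\sup_k\|P_k\|<\infty$, and that for some $\delta\in(0,1)$ and all $k$:*

*(a) $Q_k>0$ and $\|G_k+P_k\|^2\le2(\omega-\delta)Q_k$;*

*(b) $f(X_{k+1})\le V_k-\alpha t_kQ_k$;*

*(c) if $t_k<1$, then $f(X_k+tP_k)>V_k-(1-\delta)\alpha t_kQ_k/\beta$ for all $t\ge t_k/\beta$.*

*Then there is $\eta>0$ such that, for every $N$, the points $x^k=\eta X_k$, $k\le N$, begin a run of Algorithm B with memory $M$ satisfying (A1) and (A2). The problem has $m=1$, dimension at most $2N+2$ and compact level sets. Its solutions lie in $\eta f^{-1}(0)$, and $F(x^k)-F^*=h\eta^2f(X_k)$ for $k\le N$. The same holds for Algorithm S without a correction.*

**Proof.** Put $F(x)=h\eta^2f(x/\eta)$, so that $\nabla F(x^k)=h\eta G_k$. Let $\bar P=\sup_k\|P_k\|$. Choose $\eta$ so small that $\|x^0\|\le1$, $F(x^0)\le1$ and
$$\bar\gamma:=(\eta\bar P)^\tau+\tfrac L2(\eta\bar P)^2\le\delta/(1+\omega).$$

For $d^k=\vartheta\eta P_k$ with $0\le\vartheta\le1$, formula (2.3) defines a continuous function $\gamma_k(\vartheta)\in[0,\bar\gamma]$. By the intermediate value theorem we can fix $\vartheta\in[1/(1+\bar\gamma),1]$, depending on $k$, with
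$$\vartheta\,(1+t_k\gamma_k(\vartheta))=1.$$
Since $\vartheta\ge1-\delta/(1+\omega)$, condition (a) gives
$$\|G_k\|^2+\vartheta^2\|P_k\|^2\le2(1+\omega-\delta)Q_k\le2(1+\omega)\vartheta Q_k.$$
This is (2.8) for $v=\nabla F(x^k)$ and $d=d^k$. Hence some $H_k$ satisfying (A2) produces the direction $d^k$, and $q_k=h\eta^2\vartheta Q_k$.

The correction is retained because $\bar\gamma<1$. The trial point for step size $t$ is therefore
$$\eta\big(X_k+t(1+t\gamma_k)\vartheta P_k\big).$$
For $t=t_k$ this is $x^{k+1}$, which is accepted by (b) because $\vartheta\le1$. For a trial value $t\ge t_k/\beta$, we have $t(1+t\gamma_k)\vartheta\ge t_k/\beta$ and $t\vartheta\ge(1-\delta)t_k/\beta$. Such a trial is rejected by (c). Without a correction, the same argument applies with $\gamma_k=0$ and $\vartheta=1$.

Finally, restrict $F$ to the span of $X_k,G_k$, $k\le N$, and apply Lemma 2.3 in that space. Add a small positive multiple of the squared distance to a ball containing $0$ and all points evaluated in the first $N$ iterations. This leaves those iterations unchanged, makes the level sets compact, and keeps the Lipschitz constant of the gradient at most $L$. □

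### 4.1. Affine functions

**Theorem 4.1.** *Consider Algorithm S without a correction, under (A1) and (A2), on problems with affine $f_j$. For all $\alpha,\beta,M$, these runs are $\theta$-slow whenever $1/(1+\omega)<\theta<1$. Their exponent is $1/(1+\omega)=2\sqrt{ab}/(a+b)$.*

**Proof.** Here we may take $\Lambda=0$. By (2.7), each run takes unit steps and is also a run with $M=0$ and any $\alpha<1$. Theorem 3.1 shows that the exponent is at least $1/(1+\omega)$.

Conversely, on the span of $y(\sigma_j),g_j$, $j\le N$, put
$$F(x)=h\eta\max\{0,\langle g_0,x\rangle,\dots,\langle g_N,x\rangle\},\qquad x^k=\eta y(\sigma_k).$$
By (4.3), $F(x^k)=h\eta^2\sigma_k^{-\theta}$ and $h\eta g_k\in\partial F(x^k)$. For $v=h\eta g_{k+1}$ and $d=x^{k+1}-x^k$, (4.2) gives
$$\|v+hd\|^2=h^2\eta^2(2-2\theta+o(1))w_k^2,\qquad -2h\omega\,v^Td=h^2\eta^2(2\omega\theta+o(1))w_k^2.$$
Since $1-\theta<\omega\theta$, Lemma 2.3 provides $H_k$ with $-H_kd=v\in\partial F(x^k+d)$ once $\sigma_0$ is large. This is the optimality condition for (2.1).

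Choose $\eta$ small, independently of $N$, so that (A1) holds with $x^*=0$. The distance from $x^k$ to the solution set is at least $F(x^k)/\|h\eta g_k\|=\eta\sigma_k^{(1-\theta)/2}$, so (4.1) holds. Adding the affine pieces $\pm x_i-B$, with $B$ large, makes the level sets compact without changing these iterations. □

### 4.2. The monotone search

We now add one oscillating coordinate. It lengthens the gradient, so that (1.2) permits a larger deflection along the spiral. The Armijo test limits the amplitude of the oscillation.

**Theorem 4.2.** *Let $M=0$, $L>2h$ and $\alpha/(\alpha+\omega)<\theta<1$. Under (A1) and (A2), the runs with $m=1$ are $\theta$-slow, both with the correction of Algorithm B and without a correction. Consequently, for every $c\ge0$, the exponent of Algorithm S under (A1)–(A3) is exactly $\alpha/(\alpha+\omega)$.*

**Proof.** The condition on $\theta$ allows us to choose $A>0$ with
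$$\frac{1-\theta}{\omega}<\theta+4A^2<\frac\theta\alpha.\tag{4.6}$$
Put
$$f(Y,\zeta)=\varphi(Y)+\zeta^2,\qquad X_k=(Y_k,(-1)^kAw_k),\qquad t_k=1.$$
The gradient of $f$ is 2-Lipschitz. By (4.4) and (4.5),
$$G_k=(g_k,\,2(-1)^kAw_k),\qquad P_k=(y'(\sigma_k),\,-2(-1)^kAw_k)+o(w_k).$$
Using (4.2), we find
$$Q_k=(\theta+4A^2+o(1))w_k^2,\qquad\|G_k+P_k\|^2=(2-2\theta+o(1))w_k^2,$$
$$f(X_k)-f(X_{k+1})=(\theta+o(1))w_k^2.$$
By (4.6), conditions (a) and (b) of Lemma 4.2 hold for small $\delta$ and large $\sigma_0$. Condition (c) is vacuous. That lemma and (4.4) give (4.1). Theorem 3.1 supplies the matching bound. □

### 4.3. The three-term nonmonotone search

With $M=2$ the limit on the amplitude can be evaded. Between two unit steps, the iterate takes one short step up a steep wall and one short step down. The value reached on the wall renews the reference value in (2.2), at the cost of only the small decrease required of the upward step.

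**Theorem 4.3.** *Let $M=2$, $\alpha<1/2$ and $a<b$. There are positive constants $L_0,c_2,C_2$, depending only on $a,b,\alpha,\beta$, such that the following holds for $L\ge L_0$. Under (A1) and (A2), the runs of Algorithm B with $m=1$ are $\theta$-slow for some $\theta\le C_2/\sqrt L$, and their exponent lies in $[c_2/\sqrt L,\ C_2/\sqrt L]$.*

**Proof.** The lower endpoint comes from Theorem 3.2. For the construction, fix $\chi$ with
$$\max\{1,\beta/(2\alpha)\}<\chi<1/(2\alpha).\tag{4.7}$$
Fix $A>0$ so that $4\omega A^2>1$ and $1/(8A^2\chi)$ is a positive integer power of $\beta$. Let $\kappa$ be a small positive integer power of $\beta$, and put
$$\theta=4A^2\kappa,\qquad\lambda=\frac{8A^2\chi^2}{\kappa^2},\qquad\kappa'=\frac\chi\lambda=\frac{\kappa^2}{8A^2\chi}.$$
Then $\kappa'$ is also a power of $\beta$. For small $\kappa$ we have $\theta<1$ and $\lambda>2$. Define
$$f(Y,\zeta,\xi)=\varphi(Y)+\zeta^2+\tfrac\lambda2\max\{\xi,0\}^2,$$
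whose gradient is $\lambda$-Lipschitz, and
$$\begin{aligned}X_{3j}&=\big(Y_j,\ (-1)^j(1-2\kappa)Aw_j,\ (\kappa/\chi)w_j\big),&t_{3j}&=\kappa',\\X_{3j+1}&=\big(Y_j,\ (-1)^j(1-2\kappa)Aw_j,\ (\kappa/\chi-\kappa)w_j\big),&t_{3j+1}&=1,\\X_{3j+2}&=\big(Y_{j+1},\ (-1)^{j+1}Aw_{j+1},\ (\kappa/\chi-\kappa)w_{j+1}\big),&t_{3j+2}&=\kappa.\end{aligned}$$
The last term of $f$ equals $4A^2w_j^2$ at $X_{3j}$, where its derivative is $(\kappa/\kappa')w_j$. It vanishes near the other two points because $\chi>1$. The directions are
$$\begin{aligned}P_{3j}&=\big(0,\ 0,\ -(\kappa/\kappa')w_j\big),\\P_{3j+1}&=\big(y'(\sigma_j),\ -2(-1)^j(1-\kappa)Aw_j,\ 0\big)+o(w_j),\\P_{3j+2}&=\big(0,\ 2(-1)^jAw_{j+1},\ w_{j+1}\big).\end{aligned}$$
By (4.2), (4.4) and (4.5) we obtain the following table. Its entries are in units of $w_j^2$ and hold up to $o(1)$ for fixed $\kappa$.

| $k$ | $Q_k$ | $\Vert G_k+P_k\Vert^2$ | $f(X_{3j})-f(X_{k+1})$ |
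|---|---|---|---|
| $3j$ | $(8A^2\chi/\kappa)^2$ | $1+4A^2(1-2\kappa)^2$ | $4A^2$ |
| $3j+1$ | $\theta+4A^2(1-\kappa)(1-2\kappa)$ | $2-2\theta+4A^2\kappa^2$ | $4A^2(1+\kappa^2)$ |
| $3j+2$ | $4A^2$ | $2$ | $4A^2\kappa$ |

We first take $\kappa$ small and then $\sigma_0$ large. The last column shows that $f(X_{3j+1})$ and $f(X_{3j+2})$ lie below both $f(X_{3j})$ and $f(X_{3j+3})$. Hence $V_k=f(X_{3j})$ for $k=3j,3j+1,3j+2$. We verify the conditions of Lemma 4.2 with strict inequalities between the tabulated limits, so that a uniform $\delta$ exists.

*Condition (a).* In the first row, $Q_k/w_j^2$ tends to infinity as $\kappa\to0$, while the next entry stays bounded. In the other two rows the required inequality tends to $2<8\omega A^2$, which holds.

*Condition (b).* In the first row, $\alpha t_kQ_k/w_j^2=8\alpha A^2\chi<4A^2$ by (4.7). In the second row the required inequality tends to $4\alpha A^2<4A^2$. In the third it reads $4\alpha A^2\kappa<4A^2\kappa$.

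*Condition (c) for $k=3j$.* For every $t\ge\kappa'$,
$$f(X_k+tP_k)=V_k-4A^2w_j^2.$$
By (4.7), $\alpha t_kQ_k/\beta=(8\alpha A^2\chi/\beta)w_j^2>4A^2w_j^2$, as required.

*Condition (c) for $k=3j+2$.* The table gives
$$f(X_{k+1})-f(X_k)=\big(4A^2(1-\kappa+\kappa^2)+o(1)\big)w_j^2,$$
$$V_k-f(X_k)=\big(4A^2(1+\kappa^2)+o(1)\big)w_j^2.$$
For $t\ge\kappa/\beta$, convexity gives $f(X_k+tP_k)-f(X_k)\ge\big(f(X_{k+1})-f(X_k)\big)/\beta$. For small $\kappa$ this exceeds $V_k-f(X_k)$, so $f(X_k+tP_k)>V_k$.

The smallness required of $\kappa$ depends only on $a,b,\alpha,\beta$. Given a large $L$, take the smallest power $\kappa$ of $\beta$ for which $h\lambda<L$. Then $h\lambda/\beta^2\ge L$, that is,
$$\kappa\le\frac{A\chi}{\beta}\sqrt{\frac{8h}{L}}.$$
Thus $\kappa$ is small enough when $L\ge L_0$, and $\theta=4A^2\kappa\le C_2/\sqrt L$. Lemma 4.2 and (4.4) give (4.1). □

The problems in Theorems 4.2 and 4.3 satisfy all of the hypotheses (H1)–(H4) of [1].

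## 5. Numerical values of the exponents

Table 1 evaluates the formulas of Theorems 4.1 and 4.2. The entries are rounded values of proved exponents, not results of experiments.

**Table 1.** Best dimension-free exponents.

| $b/a$ | Affine problems | $M=0$, $L>2h$, $\alpha=0.25$ | $M=0$, $L>2h$, $\alpha=10^{-4}$ |
|---|---|---|---|
| $4$ | $0.800$ | $0.500$ | $4.0\times10^{-4}$ |
| $10^2$ | $0.198$ | $0.0581$ | $2.5\times10^{-5}$ |
| $10^4$ | $0.0200$ | $0.00508$ | $2.0\times10^{-6}$ |

If the constants are allowed to depend on the diameter of a compact level set, then $\rho_k$ is bounded in (3.3) and the rate is $O(1/k)$. In that estimate $b/a$, $\alpha$ and $M$ affect only the constant. Theorems 4.1–4.3 show that the diameter cannot be replaced by the initial distance to a solution.

## 6. Concluding remarks

Uniform bounds on the SQP matrices guarantee a dimension-free polynomial rate on convex minimax problems under (A1)–(A3). We have found its exact exponent for affine problems without a correction, and for the monotone search with $L>2\sqrt{ab}$. For the three-term search of [1] and $a<b$, no positive exponent depending only on $a,b,\alpha,\beta$ is possible. Before the restriction to finite dimensions, the proof of Lemma 4.2 also gives single runs in Hilbert space whose distance to a nonempty solution set tends to infinity.

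Three questions remain open. For Algorithm S with $M=2$, $c=1+L$ and unrestricted $m$, our results place the exponent only between the orders $L^{-2}$ and $L^{-1/2}$. The exponent for $M=1$ is not determined. Finally, a particular update such as damped BFGS may have a better rate, but a proof would have to use more about its matrices than (1.2).
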